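# Optimal robust inference on a marginal location with missing responses: the price of not knowing the missing probability under gross-error contamination

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the marginal M-location of a response that is missing at random, when the data come from a gross-error neighborhood of size $\varepsilon$. The score is bounded and monotone, its scale is fixed, and no regression model is imposed. Knowing the missing probability does not change the efficiency bound. We show that it does change the attainable robustness. When the probability of response is at least $A$, we obtain the exact asymptotic minimax bias, both when this probability is known and when it ranges over a rich equicontinuous class. The ratio of the two values tends to $2-A$ as $\varepsilon\to0$. For confidence sets the loss is unbounded. Under an arbitrary model for the missing probability, we bound the radius of a set that is valid over the neighborhood from above and, for nondegenerate responses, from below. The two finite-sample bounds involve the same moduli and differ through constants and entropy terms. On clean data, validity adds only $\varepsilon$ to the radius if the probability is known. It adds order $\min(1,\varepsilon/A)$ if the probability is an unknown constant $A\le1/2$, and it can add a smaller power of $\varepsilon$ if only smoothness is assumed.

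**Keywords** Confidence sets · Gross-error model · M-location functionals · Minimax bias · Missing at random · Propensity score

**Mathematics Subject Classification** 62G35 · 62G15 · 62C20

## 1 Introduction

Let $y$ be a real response and $\mathbf w$ a vector of covariates, as in the partially linear model $y=\mathbf x^{\mathrm T}\boldsymbol\beta+g(t)+\sigma e$, where $\mathbf w=(\mathbf x^{\mathrm T},t)^{\mathrm T}$. The covariates are always recorded. The response is recorded only when $\delta=1$, and $P(\delta=1\mid y,\mathbf w)=p(\mathbf w)$. Following Bianco et al. (2011), we call $p$ the missing probability, although it is the probability of observing $y$. The target is a robust marginal location of $y$, such as its median.

Bianco et al. (2011) compared inverse probability weighted M-estimators in three scenarios: $p$ is known, $p$ follows a logistic model, or $p$ is estimated with a kernel. The kernel estimator gives the smallest variance, and they recommended it whenever it can be computed. This agrees with Rosenbaum (1987) and Hirano et al. (2003). It also agrees with the fact that the efficiency bound is the same in all three scenarios (Robins et al. 1994; Hahn 1998). Knowledge of $p$ is known to matter when $p$ is too complex to be estimated well (Robins and Ritov 1997; see also Su et al. 2023).

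These comparisons are made at the uncontaminated model, whereas a robust location is used because the data may contain outliers. Bianco et al. (2011) noticed a first sign of conflict: a robust fit of the logistic model can destroy the gain in variance. We ask whether $p$ can still be estimated at no cost once protection against outliers is part of the criterion.

For complete data, Huber (1964, 1968) found the minimax bias and optimal robust confidence limits. Donoho and Liu (1988) and Chen et al. (2018) expressed robust estimation errors through a total variation modulus. Horowitz and Manski (1995) described the parameter values compatible with a contaminated law, and Luo and Gao (2024) studied intervals that adapt to the amount of contamination. For incomplete data, Sued and Yohai (2013) bounded the breakdown point of regression-based estimators, and Ma et al. (2024, 2026) studied estimation and adaptive intervals in contamination models. The closest conclusion to ours is due to Namkoong (2026), who showed that knowing the propensity score lowers a local sensitivity defined through transport perturbations. As far as we know, the effect of the model for $p$ on the gross-error minimax bias and on robust confidence sets has not been determined.

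We give two main results. The first is an analogue of Huber's minimax bias theorem for missing responses. If $p$ is known and $\inf p=A>0$, the estimator weighted with the true $p$ is asymptotically minimax. If $p\ge A$ is only known to lie in a rich equicontinuous class, the minimax bias is larger by a factor of up to $2-A$, and we find it in closed form.

The second result concerns confidence sets that remain valid under a proportion $\varepsilon$ of outliers. For any model for $p$, we bound their optimal radius from both sides when the actual proportion is $\eta\le\varepsilon$. The table gives the order of the term in $\varepsilon$ in three examples, for clean data, large $n$ and responses that are nondegenerate given $\mathbf w$. Precise conditions are in Sect. 4.

| True $p$ and design | $p$ known | Parametric model | Smoothness model |
|---|---|---|---|
| $p\equiv A\le1/2$ | $\varepsilon$ | $\min(1,\varepsilon/A)$ (constant model) | at least $\min(1,\varepsilon/A)$ |
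| $p$ logistic with slope $\lambda>0$, Laplace covariate | $\varepsilon$ | $\varepsilon$ (logistic model) | at least $\varepsilon^{1/(1+\lambda)}$ |
| $p\propto\lVert\mathbf w\rVert^2$, uniform design on $[-1,1]^d$, $d\ge2$ | $\varepsilon$ | | $\varepsilon^{1-2/(d+\max(\nu,2))}$ (Hölder order $\nu$) |

The lower bounds hold for every $n$, so they are not a curse of dimensionality. The reason for the difference is easiest to see for the median. The weighted mass $n^{-1}\sum_i\delta_iI(y_i>a)/p(\mathbf w_i)$ receives only nonnegative contributions from outliers. If $a$ is the median, this mass is therefore at least about $(1-\varepsilon)/2$, and so is the mass below $a$. One may reject $a$ when either mass is smaller, however large the weights are. Estimating $p$ renormalizes the weights and can erase this evidence. How much is erased depends on the flexibility of the model for $p$.

Section 2 defines the criteria and the confidence set. Section 3 treats the minimax bias, Sect. 4 treats confidence sets, and Sect. 5 discusses the scope of the results. All proofs are in the Appendix.

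## 2 The contaminated model and the robust procedures

### 2.1 The model and the criteria

The following condition is assumed throughout.

**C1.** The score $\psi$ is nondecreasing, with limits $-1$ at $-\infty$ and $1$ at $+\infty$.

A fixed scale is absorbed in $\psi$. For a law $P$ of $(y,\mathbf w,\delta)$, put $\Lambda_P(a)=E_P\psi(y-a)$. A *marginal location* is a root $\theta$ of $\Lambda_P$. The sign function gives the median. Huber's score gives his M-location, which is the mean if $y\in[0,1]$ and the tuning constant is one.

Let $\mathcal P$ be a class of functions from the covariate space $\mathcal W$ to $[0,1]$. The model $\mathcal M(\mathcal P)$ consists of the laws for which $\Lambda_P$ is continuous and $P(\delta=1\mid y,\mathbf w)=p(\mathbf w)$ for some $p\in\mathcal P$. The law $\mu$ of $\mathbf w$ and the conditional law of $y$ are otherwise arbitrary.

Write $P^\circ$ for the law of the observable vector $(\mathbf w,\delta,\delta y)$. For $0\le\varepsilon<1/2$, the gross-error neighborhood of $P$ is
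$$\mathcal N_\varepsilon(P)=\{(1-\varepsilon)P^\circ+\varepsilon H:\ H\text{ any law of the observable vector}\}.$$
The data are $n\ge2$ independent observations from a member $G$ of such a neighborhood. We fix $\alpha\in(0,1/4]$. Suprema and selections are assumed to be measurable.

A random set $\mathcal C\subset\mathbb R$ is *$\varepsilon$-honest* if $G^n(\theta\in\mathcal C)\ge1-\alpha$ for every $P\in\mathcal M(\mathcal P)$, every root $\theta$ of $\Lambda_P$ and every $G\in\mathcal N_\varepsilon(P)$. Its *radius* at $P$, under an actual contamination $\eta\le\varepsilon$, is
$$R_n(\mathcal C;P,\eta)=\inf\Big\{r\ge0:\ G^n\big(|\Lambda_P(a)|\le r\text{ for all }a\in\mathcal C\big)\ge1-\alpha\ \text{ for all }G\in\mathcal N_\eta(P)\Big\}.$$
For the median of a distribution function $F$, we have $|\Lambda_P(a)|=|2F(a)-1|$. If $\Lambda_P'(\theta)<0$, a small radius is equivalent to the ordinary distance from $\theta$.

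The minimax error of a point estimator is
$$\mathcal B_n(\mathcal P,\varepsilon)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal M(\mathcal P)}R_n(\{\widehat\theta\};P,\varepsilon).$$
Its limit as $n\to\infty$ is the asymptotic minimax bias.

### 2.2 A confidence set for the marginal location

The size of $\mathcal P$ enters through two numbers $\zeta\in[0,1]$ and $D\ge0$, which may depend on $n$.

**C2.** For any $\mathbf w_1,\dots,\mathbf w_n$ there is a set $\mathcal Q\subset[0,1]^n$, with at most $e^D$ elements, such that each $p\in\mathcal P$ satisfies $p(\mathbf w_i)\le q_i\le p(\mathbf w_i)+\zeta$, $1\le i\le n$, for some $q\in\mathcal Q$.

We then say that $q$ *represents* $p$. Vectors that represent no member of $\mathcal P$ are discarded. Take $\mathcal Q$ at the observed covariates, and put
$$v=\frac{D+\log(8/\alpha)}n,\qquad v'=v+\frac{\log n}n,\qquad\phi_a^\pm(y)=\frac{1\pm\psi(y-a)}2 .$$
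Each candidate $q\in\mathcal Q$ is tested against every rival $\tilde q\in\mathcal Q$.

**Step 1.** Given $q$, $\tilde q$ and $\tau>0$, let
$$k_i=\begin{cases}\min\{1,\tau/(1-q_i)\},&\tilde q_i>q_i,\\-\min\{1,\tau/q_i\},&\tilde q_i<q_i,\\0,&\tilde q_i=q_i.\end{cases}$$
Write $\bar q=n^{-1}\sum_iq_i$. Call $q$ *plausible* if, for all $\tilde q\in\mathcal Q$ and $\tau\in\{1/n,2/n,\dots,1\}$,
$$\frac1n\sum_{i=1}^n(\delta_i-q_i)k_i\le2\varepsilon\tau+\zeta+\sqrt{2v'\bar q}+2v'.\tag{1}$$

**Step 2.** For each $\tilde q$, let $\tau(\tilde q)$ attain the minimum
$$m(\tilde q)=\min_{\tau>0}\Bigg\{\frac{\#\{i:\tilde q_i<\tau\}}n+\Bigg(\frac{2v}n\sum_{i:\tilde q_i\ge\tau}\frac1{\tilde q_i}\Bigg)^{1/2}\Bigg\}.$$
Define
$$T^\pm(a;q,\tilde q,\tau)=1+\frac1n\sum_{i:\tilde q_i\ge\tau}\frac{\delta_i\phi_a^\pm(y_i)+\zeta-q_i}{\max(q_i,\tilde q_i)}.$$

**Step 3.** The set $\widehat{\mathcal C}$ consists of the points $a$ for which some plausible $q$ satisfies
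$$T^\pm(a;q,\tilde q,\tau)\ge\frac{1-\varepsilon}2-m(\tilde q)-\sqrt v\tag{2}$$
for both signs, all $\tilde q\in\mathcal Q$ and all $\tau\ge\tau(\tilde q)$.

Replacing $\widehat{\mathcal C}$ by its convex hull does not change its radius. If $p$ is known, then $\zeta=D=0$ and Step 1 is void. In that case $T^\pm$ is an unnormalized weighted mean of $\phi_a^\pm$, in which each unit with $p(\mathbf w_i)<\tau$ counts as one.

Pairwise tests over a net go back to Birgé (1983) and Yatracos (1985). The nonnegativity of weighted sums has been used for confidence bounds in off-policy evaluation (Thomas et al. 2015). Here it also gives the protection against outliers.

## 3 Minimax bias of the marginal location estimators

Fix $A\in(0,1)$, and put
$$K=\frac{2-A}A,\qquad B_0(x)=\frac{x(K+x)}{1+Kx},\qquad x_*=\frac{\sqrt{1+A}-1}{\sqrt{1+A}+1}.$$
Let $B$ be the continuous function that equals $B_0$ on $[0,x_*]$, is affine on $[x_*,A]$, and equals $1$ on $[A,\infty)$.

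**Theorem 3.1** *Assume* C1, *fix $\varepsilon\in(0,1/2)$, and let $x_\varepsilon=\varepsilon/(1-\varepsilon)$.*

(a) *If $\mathcal P=\{p\}$ and $\inf p=A$, then*
$$\mathcal B_n(\mathcal P,\varepsilon)\longrightarrow\min(1,x_\varepsilon/A).$$
*The limit is attained by any point at which $\sum_i\delta_i\psi(y_i-a)/p(\mathbf w_i)$ changes sign.*

(b) *Let $\mathcal P$ be an equicontinuous class of functions from $[0,1]^d$ to $[A,1]$. Assume that there are three points at which its members take every triple of values in $[A,1]^3$. Then*
$$\mathcal B_n(\mathcal P,\varepsilon)\longrightarrow B(x_\varepsilon).$$

*Remark 3.1* Part (b) covers the $[A,1]$-valued functions in a Hölder ball of any order and large enough radius. The function $B$ is concave, with $B(A)=1$ and $B'(0)=(2-A)/A$. Hence $B(x)>x/A$ for $0<x<A$, and the ratio increases to $2-A$ as $x\downarrow0$.

The estimator in (a) is the weighted simplified M-estimator computed with the true $p$. In Bianco et al. (2011) it has a larger variance than its kernel version. Theorem 3.1 shows that no estimator that has to learn $p$ nonparametrically can match its worst-case bias.

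## 4 Behavior of the robust confidence sets

### 4.1 Bounds under an arbitrary model for the missing probability

Fix $P\in\mathcal M(\mathcal P)$, with design $\mu$ and missing probability $p$. Expectations of functions of $\mathbf w$ are taken under $\mu$. With $u$ ranging over functions from $\mathcal W$ to $[0,1]$, define
$$s(v)=\sup\{Eu:E(pu^2)\le v\},\qquad b(\eta)=\sup\{Eu:E(pu)\le\eta\}.$$
The first modulus describes the sampling error. It satisfies $s(v)\le\{vE(1/p)\}^{1/2}$. Quantities of this kind are familiar under weak overlap (Khan and Tamer 2010; Ma et al. 2022). The second modulus describes the harm done by the outliers that are actually present. Neither depends on $\mathcal P$.

The model enters through a third modulus. For $\tau\in(0,1]$, let
$$f_\tau(p,q)=(q-p)_+\min\Big(1,\frac\tau q\Big)+(p-q)_+\min\Big(1,\frac\tau{1-q}\Big),$$
and define
$$\omega(\varepsilon,\eta)=\sup\Big\{E\Big(1-\frac qp\Big)_+:\ q\in\mathcal P,\ \ Ef_\tau(p,q)\le\varepsilon\tau+\eta\ \text{ for all }\tau\in(0,1]\Big\}.\tag{3}$$
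Here $(1-q/p)_+$ is read as $0$ where $p=0$.

For $\eta=0$, the constraint in (3) says that $p$ can be turned into $q$ by discarding a fraction $\varepsilon$ of the population. The objective is the average relative loss of respondents. A positive $\eta$ allows some mass to be added as well.

The lower bound needs the response to be nondegenerate given the covariates.

**C3.** There is $c_0\in(0,1)$ such that $\operatorname{Var}\{\psi(y-a)\mid\mathbf w\}\ge c_0$ almost surely whenever $|\Lambda_P(a)|\le c_0$.

For instance, C3 holds in a partially linear model with a bounded regression function and independent errors that have an everywhere positive density.

**Theorem 4.1** *Assume* C1. *Let $0\le\eta\le\varepsilon<1/2$ and $P\in\mathcal M(\mathcal P)$.*

(a) *If $P$ satisfies* C3, *then every $\varepsilon$-honest set $\mathcal C$ satisfies*
$$R_n(\mathcal C;P,\eta)\ge\frac{c_0^2}{20}\big\{\varepsilon+s(1/n)+b(\eta)+\omega(\varepsilon/4,\eta/2)\big\}.$$

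(b) *Under* C2, *the set $\widehat{\mathcal C}$ is $\varepsilon$-honest, and*
$$R_n(\widehat{\mathcal C};P,\eta)\le\varepsilon+C\big\{s(v)+b(\eta)+E\min(1,\zeta/p)+\omega(6\varepsilon,C\eta+C\rho)\big\}.$$
*Here $\rho=\zeta+v'+\{v'(Ep+\varepsilon)\}^{1/2}$, the constant $C$ depends only on $\alpha$, and $\zeta/p$ is read as $0$ if $\zeta=0$.*

*Remark 4.1* The lower bound holds even for sets designed with $P$ and $\eta$ in mind, whereas $\widehat{\mathcal C}$ uses neither. Requiring coverage on a large class and measuring size on a smaller one is the point of view of Cai and Low (2004).

*Remark 4.2* Since $f_1(p,q)=|p-q|$, the choice $u=(1-q/p)_+$ shows that
$$\omega(\varepsilon,\eta)\le b(\varepsilon+\eta).\tag{4}$$
So when $\eta=\varepsilon$ and the terms that depend on $n$ are negligible, the optimal radius is of order $b(\varepsilon)$ under every model. The models differ when the data are cleaner than the worst case that the set must allow for.

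### 4.2 A known or constant missing probability

**Corollary 4.1** *Assume* C1, *and let $\mathcal P=\{p\}$. For all $P\in\mathcal M(\mathcal P)$, $n\ge2$ and $\eta\le\varepsilon$,*
$$R_n(\widehat{\mathcal C};P,\eta)\le\varepsilon+C\{s(1/n)+b(\eta)\},$$
*where $C$ depends only on $\alpha$. Under* C3, *no $\varepsilon$-honest set improves on this bound by more than a factor depending on $\alpha$ and $c_0$.*

No lower bound on $p$ is assumed. For the median, the term $\varepsilon$ cannot be reduced even with complete data, because the upper $\varepsilon$-tail of a clean law might consist of outliers (Horowitz and Manski 1995). Thus, when $p$ is known and the data are clean, missing responses increase only the sampling error.

**Corollary 4.2** *Assume* C1 *and* C3, *and let $p\equiv A\le1/2$ and $\eta=0$. The constants below depend only on $\alpha$ and $c_0$.*

(a) *If $p$ is known, the optimal radius is of order $\min\{1,\varepsilon+(nA)^{-1/2}\}$.*

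(b) *If $\mathcal P$ contains the constants in $[A/2,A]$, every $\varepsilon$-honest set has radius at least $c\min\{1,\varepsilon/A+(nA)^{-1/2}\}$.*

(c) *If $\mathcal P$ is the class of all constants, $\widehat{\mathcal C}$ has radius at most $C[\varepsilon/A+\{\log n/(nA)\}^{1/2}]$.*

Suppose that $A\le\varepsilon\to0$ and $nA\to\infty$. Then the optimal radius tends to zero when $A$ is known, and it stays bounded away from zero when $A$ has to be estimated.

*Remark 4.3* The term $\varepsilon/A$ persists if a partially linear model with symmetric errors is imposed. Suppose that the logarithm of the density of $\sigma e$ is Lipschitz with constant $1/\sigma_1$, as for logistic errors. Put $\Delta=\varepsilon(1-A)/A$. Obtain $P'$ from $P$ by adding $\sigma_1\Delta$ to $g$ and replacing $A$ by $Ae^{-\Delta}$.

On $\{\delta=1\}$ we have $P'^\circ\le P^\circ$. Also $(1-\varepsilon)(1-Ae^{-\Delta})\le(1-\varepsilon^2)(1-A)$. Hence $P^\circ\in\mathcal N_\varepsilon(P')$. An interval that is honest for just these two laws therefore has length at least $\sigma_1\varepsilon(1-A)/A$, with probability at least $1-2\alpha$ on clean data from $P$.

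### 4.3 A logistic model for the missing probability

Let $F_{\mathrm L}(z)=(1+e^{-z})^{-1}$ and $\mathbf v=(1,\mathbf w^{\mathrm T})^{\mathrm T}$.

**Corollary 4.3** *Assume* C1, *and let $\mathcal P=\{F_{\mathrm L}(\mathbf v^{\mathrm T}\boldsymbol\lambda):\boldsymbol\lambda\in\mathbb R^{d+1}\}$. Assume that $E\|\mathbf w\|<\infty$ and that $\mu$ is not concentrated on a hyperplane. Then*
$$R_n(\widehat{\mathcal C};P,\eta)\le C\{\varepsilon+s(n^{-1}\log n)+b(\eta)\},$$
*where $C$ depends on $\alpha$, $\mu$ and the true $\boldsymbol\lambda$. Under* C3, *this order is optimal up to the logarithm.*

The coefficient of $\varepsilon$ is finite even if $\inf p=0$. A logistic function cannot be lowered where it is small without also being changed where responses are plentiful.

### 4.4 A smooth missing probability

Kernel estimators rely only on smoothness. The next result shows that smoothness often leads to the order $b(\varepsilon)$, which is the largest one allowed by (4).

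**Theorem 4.2** *Assume* C1 *and* C3. *Let $\mathcal P$ consist of the functions from $\mathbb R^d$ to $[0,1]$ whose partial derivatives of orders $1,\dots,k$ are continuous and bounded by $L$. Assume that those of $p$ are bounded by some $L'<L$, and that either $k=2$ or $p$ is logistic. Then, for every design and every $n$, each $\varepsilon$-honest set satisfies*
$$R_n(\mathcal C;P,0)\ge c\,b(\varepsilon),$$
*where $c>0$ depends only on $c_0$, $k$, $L$, $L'$ and $p$.*

*Remark 4.4* Let $w$ have density $e^{-|w|}/2$, let $p(w)=F_{\mathrm L}(\lambda w)$ with $\lambda>0$, and assume C3. Taking $u$ to be the indicator of a half-line gives $b(\varepsilon)\ge\varepsilon^{1/(1+\lambda)}/2$.

If $\lambda<1$, then $E(1/p)<\infty$, so the three scenarios have the same finite efficiency bound. Now take $\varepsilon=n^{-1/2}$ and clean data. The optimal radius is of order $n^{-1/2}$ when $p$ is known, and at most of order $(\log n/n)^{1/2}$ under the logistic model. Under the smoothness model it is at least of order $n^{-1/(2+2\lambda)}$, however large $k$ is.

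For a general $p$, the restriction to two derivatives in Theorem 4.2 is sharp.

**Theorem 4.3** *Assume* C1 *and* C3. *Let $\mathcal W=[-1,1]^d$ with $d\ge2$, and let $\mathcal P$ consist of the $[0,1]$-valued functions whose Hölder norm of order $\nu>0$ is at most $L$. Let $p(\mathbf w)=\kappa_0\|\mathbf w\|^2$, where $0<\kappa_0\le1/(2d)$, and assume that its norm is less than $L$. Let $\mu$ have a density bounded away from zero and infinity.*

*If $\varepsilon\ge n^{-\nu/(2\nu+d)}$, the optimal radius of an $\varepsilon$-honest set is of order*
$$\varepsilon^{\,1-2/(d+\max(\nu,2))}+\eta^{\,d/(d+2)},$$
*and $\widehat{\mathcal C}$ attains this order. The lower bound holds for every $n$ and $\varepsilon$. The constants do not depend on $n$, $\varepsilon$ or $\eta$.*

As $\nu$ increases from $2$ to $\infty$, the exponent of $\varepsilon$ moves from that of $b(\varepsilon)$ to the value $1$ obtained with a known $p$.

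## 5 Concluding remarks

Under gross-error contamination, a known missing probability carries information that the efficiency bound does not reflect. For point estimation with $p\ge A$, this information is worth a factor of up to $2-A$ in minimax bias. For confidence sets it can be worth a factor $1/A$ or a power of $\varepsilon$. When responses are missing by design, the design probabilities should therefore be kept, even if estimated ones are used to reduce the variance.

The effect on confidence sets is specific to the gross-error model, in which outliers are added. If honesty is required on a total variation ball, responses can be replaced without changing $\delta$. Case (iii) of Sect. 6.2, used with $\varepsilon$ in place of $\eta$, then gives a lower bound of order $b(\varepsilon)$ on clean data even when $p$ is known.

Several questions remain open. The sampling terms in Corollaries 4.2(c) and 4.3 contain a logarithm that the lower bounds lack. Theorem 4.3 does not give the rate for $\varepsilon<n^{-\nu/(2\nu+d)}$, and Theorem 4.2 is only a lower bound. Apart from Remark 4.3, we have not studied what a regression model adds. Finally, our procedures for an unknown $p$ search over nets or over laws, and we make no claim about their computational cost.

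## Appendix

We repeatedly use the following fact:
$$\int\{(1-\varepsilon)\,dP'^\circ-(1-\eta)\,dP^\circ\}_+\le\eta\quad\Longrightarrow\quad\mathcal N_\eta(P)\cap\mathcal N_\varepsilon(P')\ne\emptyset.\tag{5}$$
Indeed, the maximum of the measures $(1-\varepsilon)P'^\circ$ and $(1-\eta)P^\circ$ then has mass at most one. Any probability that dominates this maximum lies in both neighborhoods.

### 6.1 Proof of the minimax bias formulas

We have $1-B_0(x)=(1-x^2)/(1+Kx)$, which is an affine function plus $(1-K^{-2})/(1+Kx)$. Hence $B_0$ is concave, and $x\le B_0(x)\le1$ on $[0,1]$. Its derivative is $(K+2x+Kx^2)/(1+Kx)^2$.

The tangent at $x$ passes through $(A,1)$ exactly when
$$(1-x^2)(1+Kx)=(A-x)(K+2x+Kx^2).$$
This simplifies to $A(1+x^2)=2(2+A)x$, which holds at $x_*$. Since $x_*<A$, the function $B$ is concave and nondecreasing, and $B\ge B_0$ on $[0,1]$.

For $z=(z^+,z^-,z^0)\in[0,\infty)^3$, write $o=z^++z^-$ and $t=o+z^0$. Call $z$ *admissible* if $o\ge At$. For admissible $z$ put $\Phi(z)=t(z^+-z^-)/o$, with $\Phi(0)=0$.

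**Lemma 6.1** *Let $(z_{0,I})_I$ and $(z_{1,I})_I$ be finite families of admissible vectors, each of total mass one. Then*
$$\sum_I\{\Phi(z_{1,I})-\Phi(z_{0,I})\}\le2B\Big(\frac12\sum_I\|z_{1,I}-z_{0,I}\|_1\Big).$$

*Proof* By homogeneity and Jensen's inequality, it suffices to show that $\Phi(z_1)-\Phi(z_0)\le B(\|z_1-z_0\|_1)$ when $t_0+t_1=1$. This is clear if $t_0t_1=0$. Otherwise let
$$\pi=\max_j\frac{o_j}{t_j},\qquad m=\min_jz_j^++\min_jz_j^-,\qquad c=\min_jz_j^0 .$$
Then $\|z_1-z_0\|_1=1-2m-2c$, and
$$1-\Phi(z_1)+\Phi(z_0)=2z_1^-\frac{t_1}{o_1}+2z_0^+\frac{t_0}{o_0}\ge\frac{2m}\pi .$$
So we must prove that $1-2m/\pi\le B(1-2m-2c)$ for $0\le m\le\min(o_0,o_1)$. By concavity, it is enough to check the two endpoints.

At $m=0$, we have $c\le(1-A)/2$, so the right side is $1$.

At the other endpoint the claim is symmetric in the indices, so let $m=o_0\le o_1$. Put $e=o_1-o_0$, $\sigma=t_1-t_0$ and
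$$x=1-2m-2c=e+|z_1^0-z_0^0|.$$
Then $|\sigma|\le x$ and $2e\le x+\sigma$. If $\pi=o_0/t_0$, then $1-2m/\pi=\sigma\le x\le B(x)$. If $\pi=o_1/t_1$, we use $o_0\ge A(1-\sigma)/2$ to get
$$\frac{2m}\pi=\frac{(1+\sigma)o_0}{o_0+e}\ge\frac{A(1-\sigma^2)}{A(1-\sigma)+2e}\ge\frac{A(1-x^2)}{A+(2-A)x}=1-B_0(x).\qquad\square$$

*Proof of Theorem 3.1* **Lower bounds.** Suppose that $P_0^\circ$ and $P_1^\circ$ are within total variation distance $x_\varepsilon$. By (5), their $\varepsilon$-neighborhoods share a law $G$. One of the events $\{\widehat\theta\le0\}$ and $\{\widehat\theta\ge0\}$ has $G^n$-probability at least $1/2$. Since each $\Lambda_P$ is nonincreasing,
$$\mathcal B_n\ge\min\{\Lambda_{P_1}(0),-\Lambda_{P_0}(0)\}.$$
Below, a response of type $+$ is uniform on $[M,M+1]$ and a response of type $-$ is its negative. We let $M\to\infty$, so that their scores at $a=0$ tend to $\pm1$.

For (a), concentrate the design at a point where $p=A'$, with $A'$ close to $A$. Let $r=\min(1,x_\varepsilon/A')$. Give type $+$ probability $(1+r)/2$ under $P_1$ and $(1-r)/2$ under $P_0$. The distance is $A'r\le x_\varepsilon$, and the bound tends to $r$. Now let $A'$ approach $A$.

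For (b), take $e\in[0,1)$ and $\kappa\in[0,1]$, and put $h=(1-e)/2$. At the three given points, assign the following masses to (observed of type $+$, observed of type $-$, missing).

| Point | $P_1$ | $P_0$ |
|---|---|---|
| 1 | $\kappa\,(e,\ Ah,\ (1-A)h)$ | $\kappa\,(0,\ Ah,\ (1-A)h)$ |
| 2 | $\kappa\,(Ah,\ 0,\ (1-A)h)$ | $\kappa\,(Ah,\ e,\ (1-A)h)$ |
| 3 | $(1-\kappa)(A,\ 0,\ 1-A)$ | $(1-\kappa)(0,\ A,\ 1-A)$ |

These masses define laws in $\mathcal M(\mathcal P)$ at distance $\kappa e+(1-\kappa)A$. Both $\Lambda_{P_1}(0)$ and $-\Lambda_{P_0}(0)$ tend to
$$\kappa\Big\{h+(h+e)\frac{e-Ah}{e+Ah}\Big\}+1-\kappa=\kappa B_0(e)+1-\kappa .$$
If $x_\varepsilon\le x_*$, take $\kappa=1$ and $e=x_\varepsilon$. If $x_*<x_\varepsilon<A$, take $e=x_*$ and choose $\kappa$ so that the distance is $x_\varepsilon$. If $x_\varepsilon\ge A$, take $\kappa=0$. In each case the bound is $B(x_\varepsilon)$.

**Upper bound in (a).** Let $x_\varepsilon/A<r<1$, and choose $a_-<a_+$ with $\Lambda_P(a_\mp)=\pm r$. The summands of the estimating function are bounded by $1/A$. Their mean is at least $(1-\varepsilon)r-\varepsilon/A>0$ at $a_-$, and at most the negative of this number at $a_+$. By Chebyshev's inequality, the change of sign occurs in $[a_-,a_+]$ with probability tending to one, uniformly in $P$ and $G$.

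**Upper bound in (b).** Divide $[0,1]^d$ into $k_n\le n^{1/4}$ equal cubes $I$, with $k_n\to\infty$. Let $\gamma_n\to0$ bound the oscillation of the members of $\mathcal P$ on each cube. For an observable law $G$, define
$$z_I(G,a)=E_G\big[I(\mathbf w\in I)\,\big(\delta\phi_a^+(y),\ \delta\phi_a^-(y),\ 1-\delta\big)\big].$$
For $P\in\mathcal M(\mathcal P)$, the vectors $z_I(P^\circ,a)$ are admissible. With $r_a=E\{\psi(y-a)\mid\mathbf w\}$, we have
$$\Phi(z_I(P^\circ,a))=\mu(I)\,\frac{E(pr_a\mid I)}{E(p\mid I)} .$$
The sum of these numbers over $I$ is therefore within $\gamma_n/A$ of $\Lambda_P(a)$.

Let $G_n$ be the empirical law. Call $P\in\mathcal M(\mathcal P)$ *compatible* if some $G\in\mathcal N_\varepsilon(P)$ satisfies
$$\sup_a\sum_I\|z_I(G_n,a)-z_I(G,a)\|_1\le n^{-1/8}.$$
The functions $\phi_a^\pm$ are mixtures of indicators of half-lines. By the Dvoretzky–Kiefer–Wolfowitz inequality, the left side has expectation $O(k_nn^{-1/2})$ at the true $G$. Thus the true $P$ is compatible with probability tending to one, uniformly.

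For two compatible laws and any $a$, the families $z_I(P^\circ,a)$ are within $\ell_1$-distance $2(\varepsilon+n^{-1/8})/(1-\varepsilon)$. By Lemma 6.1, their functions $\Lambda_P$ differ by at most $2r_n$, where
$$r_n=B\Big(\frac{\varepsilon+n^{-1/8}}{1-\varepsilon}\Big)+\frac{\gamma_n}A\longrightarrow B(x_\varepsilon).$$
If $r_n\ge1$ or no law is compatible, set $\widehat\theta=0$. Otherwise the sets $\{a:|\Lambda_P(a)|\le r_n\}$, for compatible $P$, are nonempty compact intervals. Any two of them meet, because at a point separating them the two functions would differ by more than $2r_n$. Hence they have a common point, which we take as $\widehat\theta$. $\square$

### 6.2 Proof of the lower bound for confidence sets

*Proof of Theorem 4.1(a)* Let $P'\in\mathcal M(\mathcal P)$ have a root $a$. Suppose that some $G\in\mathcal N_\eta(P)$ and $G'\in\mathcal N_\varepsilon(P')$ have $n$-fold products within total variation distance $0.3$. Honesty gives $G^n(a\in\mathcal C)\ge0.7-\alpha>\alpha$, and so
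$$R_n(\mathcal C;P,\eta)\ge|\Lambda_P(a)|.\tag{6}$$

Given $u:\mathcal W\to[0,1]$, $\kappa\in[0,1]$ and $a$ with $|\Lambda_P(a)|\le c_0$, multiply the conditional law of $y$ by
$$1+\tfrac12\kappa u(\mathbf w)\{\psi(y-a)-r_a(\mathbf w)\}\ \in\ [1-u(\mathbf w),\,1+u(\mathbf w)].\tag{7}$$
This raises $r_a$ by at least $\kappa c_0u/2$. It preserves the continuity of $\Lambda$, because the new law of $y$ is absolutely continuous with respect to the old one.

First keep $\mu$ and $p$ unchanged, and choose $a$ with $\Lambda_P(a)=-c_0Eu/2$. Some $\kappa\in[0,1]$ then makes $a$ a root for the perturbed law $P'$. Inequality (6) applies in each of the following cases.

(i) Let $u\equiv\varepsilon$. Then $(1-\varepsilon)P'^\circ\le P^\circ$, so we may take $G=G'=P^\circ$.

(ii) Let $E(pu^2)\le1/n$. Then $\chi^2(P'^\circ,P^\circ)\le1/(4n)$, so the products are within distance $\frac12(e^{1/4}-1)^{1/2}<0.3$.

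(iii) Let $E(pu)\le\eta$. Then $\int(dP'^\circ-dP^\circ)_+\le\eta$, so (5) applies.

It follows that
$$R_n(\mathcal C;P,\eta)\ge\tfrac12c_0\max\{\varepsilon,s(1/n),b(\eta)\}.\tag{8}$$

Now put $x=\varepsilon/4$. Let $q$ be feasible for $\omega(x,\eta/2)$, and let $u=(1-q/p)_+$. If $Eu<10x/c_0$, then (8) gives $R_n\ge c_0^2Eu/5$. Assume from now on that $Eu\ge10x/c_0$.

Write $\Delta=|p-q|$. Let $\pi=q$ where $q>p$, and $\pi=1-q$ elsewhere. Then $\Delta\le\pi$ and $f_\tau(p,q)=\Delta\min(1,\tau/\pi)$. We read $\Delta/\pi$ as $0$ where $\Delta=0$. We claim that some $\chi:\mathcal W\to[0,1]$ satisfies
$$E(\Delta\chi)\le\eta/2,\qquad E\{\Delta(1-\chi)/\pi\}\le x.\tag{9}$$
If $E\Delta\le\eta/2$, take $\chi=1$. If $\eta=0$, take $\chi=0$ and let $\tau\downarrow0$ in (3). Otherwise choose $\tau\in(0,1]$ and $\chi$ such that $I(\pi<\tau)\le\chi\le I(\pi\le\tau)$ and $E(\Delta\chi)=\eta/2$. Then
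$$Ef_\tau(p,q)=\eta/2+\tau E\{\Delta(1-\chi)/\pi\},$$
and (9) follows from the feasibility of $q$.

Set $h=1-\Delta(1-\chi)/\pi$ and $d\mu'=h\,d\mu/Eh$. By (9),
$$(1-x)\,d\mu'\le h\,d\mu\le d\mu .$$
Let $P'$ have design $\mu'$, missing probability $q$ and the conditional law (7), where now $\Lambda_P(a)=-c_0Eu/4$. The two designs are within total variation distance $x$. At $\kappa=0$ we therefore have
$$\Lambda_{P'}(a)\le-c_0Eu/4+2x\le0,$$
and at $\kappa=1$ we have
$$\Lambda_{P'}(a)\ge-c_0Eu/4-2x+c_0(Eu-x)/2\ge0 .$$
So some $\kappa$ makes $a$ a root.

Next we compare $(1-x)P'^\circ$ with $P^\circ$. Where $q>p$, we have $u=0$, and the only excess is among respondents. Its $\mu$-density is at most $hq-p=\Delta\chi$. Where $q<p$, respondents give no excess, since $q(1+u)=p(1-u^2)\le p$. The excess among nonrespondents is at most $h(1-q)-(1-p)=\Delta\chi$. Hence
$$\int\{(1-x)\,dP'^\circ-dP^\circ\}_+\le\eta/2 .$$

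This implies the hypothesis of (5). If $\eta\le\varepsilon/2$, use $1-\varepsilon\le(1-\eta)(1-x)$. If $\eta>\varepsilon/2$, use $\int(dP'^\circ-dP^\circ)_+\le x+\eta/2\le\eta$. Thus (6) gives $R_n\ge c_0Eu/4$.

In all cases $R_n\ge c_0^2\,\omega(\varepsilon/4,\eta/2)/5$. Together with (8), this proves the result. $\square$

### 6.3 Proof of the upper bound for confidence sets

**Lemma 6.2** *If $s(v)<1$ and $b(\eta)<1$, there are $\tau_1\in(0,1]$ and $\tau_2\in[0,1]$ such that*
$$E\min(1,\tau_1/p)\le s(v),\qquad v\le\tau_1s(v),\qquad\mu(p<\tau_2)\le b(\eta),\qquad\eta\le\tau_2b(\eta).$$

*Proof* Both $v$ and $\eta$ are less than $Ep$. By continuity, choose $\tau_1$ so that $u=\min(1,\tau_1/p)$ has $E(pu^2)=v$. Then $Eu\le s(v)$, and $pu\le\tau_1$ gives $v\le\tau_1Eu$.

If $\eta=0$, take $\tau_2=0$. Otherwise choose $\tau_2$ and $u$ with $I(p<\tau_2)\le u\le I(p\le\tau_2)$ and $E(pu)=\eta$. Then $Eu\le b(\eta)$ and $\eta\le\tau_2Eu$. $\square$

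The next lemma is a standard offset symmetrization bound (compare Liang et al. 2015).

**Lemma 6.3** *Let $\mu_n$ be the empirical law of $n$ independent draws from $\mu$, and let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that, on any $n$ points, $\mathcal F$ is covered by $J$ vectors in $[0,1]^n$, with error at most $z(\mathbf w_i)$ at $\mathbf w_i$. Then*
$$E\sup_{f\in\mathcal F}(Ef-3\mu_nf)_+\qquad\text{and}\qquad E\sup_{f\in\mathcal F}(\mu_nf-3Ef)_+$$
*are both at most $6Ez+4\log(J+1)/n$.*

*Proof* Add the zero function to $\mathcal F$. Let $\mu_n'$ be an independent copy of $\mu_n$, and let $\sigma_i$ be independent random signs. By Jensen's inequality and symmetrization, both expectations are at most
$$E\sup_f\{2(\mu_n'-\mu_n)f-(\mu_n'+\mu_n)f\}\le\frac2nE\sup_f\sum_i(2\sigma_i-1)f(\mathbf w_i).$$
Passing to the covering vectors costs at most $6Ez$. For $f\in[0,1]$, we have $E\exp\{(\sigma_i-1/2)f\}=e^{-f/2}\cosh f\le1$. So the expected maximum of the sum over $J+1$ vectors is at most $2\log(J+1)$. $\square$

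We also use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $1$ and with total variance at most $V$, exceeds $\sqrt{2Vx}+x/3$ with probability at most $e^{-x}$.

*Proof of Theorem 4.1(b)* Generate the data by drawing $n$ units from $P$ and replacing each independently by a draw from $H$. Call the unreplaced units *clean*, and let $N$ be the number of replaced ones. Let $\mu_n$ be the empirical law of the covariates before replacement. Let $\mathcal G$ be the $\sigma$-field generated by the replacement indicators and by the covariates before and after replacement. The set $\mathcal Q$ is $\mathcal G$-measurable. Write $p_i=p(\mathbf w_i)$.

We have $nT^\pm=\sum_iX_i$, where $X_i=1$ if $\tilde q_i<\tau$, and otherwise
$$X_i=\frac{\delta_i\phi_a^\pm(y_i)+\zeta}{\max(q_i,\tilde q_i)}+\frac{(\tilde q_i-q_i)_+}{\tilde q_i}.\tag{10}$$
In particular, $X_i\ge0$ for every unit.

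**Honesty.** Let the replacement probability be $\varepsilon$, let $\Lambda_P(\theta)=0$, and let $q$ represent $p$. Since $Ee^N\le e^{2n\varepsilon}$, we have $N/n\le2\varepsilon+v$ except with probability $e^{-nv}\le\alpha/8$.

In (1), every summand is at most $\tau$. A clean summand is also at most $(\delta_i-p_i)k_i+\zeta$. Apply Bernstein's inequality given $\mathcal G$, with $V=n\bar q$ and $x=nv'$, and take a union bound over the at most $ne^D$ pairs $(\tilde q,\tau)$. This shows that $q$ is plausible except on a further event of probability $\alpha/8$.

Next let $a=\theta$, fix a sign, and put $\varrho_i=E\{\phi_\theta^\pm(y)\mid\mathbf w_i\}$. For a clean unit with $\tilde q_i\ge\tau$, the inequalities $p_i\le q_i\le p_i+\zeta$ give
$$E(X_i\mid\mathcal G)\ge1-\frac{p_i(1-\varrho_i)}{\max(q_i,\tilde q_i)}\ge\varrho_i .$$
The same bound is trivial for the other clean units.

The random part of (10) is $\xi_i=\delta_i\phi_\theta^\pm(y_i)/\max(q_i,\tilde q_i)$. It is nonnegative, and $E(\xi_i^2\mid\mathcal G)\le1/\tilde q_i$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
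$$E\big[e^{-\lambda\{\xi_i-E(\xi_i\mid\mathcal G)\}}\mid\mathcal G\big]\le e^{\lambda^2/(2\tilde q_i)},\qquad\lambda>0 .$$
Order the clean units with $\tilde q_i\ge\tau(\tilde q)$ by decreasing $\tilde q_i$. The centered sums for $\tau\ge\tau(\tilde q)$ are then partial sums of one sequence. By Doob's maximal inequality, all of them are at least $-nm(\tilde q)$ except with probability $e^{-nv}$. The union over $\tilde q$ and the two signs has probability at most $\alpha/4$.

Finally, Hoeffding's inequality gives $n^{-1}\sum_{\text{clean}}\varrho_i\ge(1-\varepsilon)/2-\sqrt v$ for both signs, except with probability $\alpha/4$. Since replaced units contribute nonnegative terms, (2) holds. The total failure probability is less than $\alpha$.

**Radius.** Now let the replacement probability be $\eta$, and let $\tilde q$ be a $\mathcal G$-measurable representative of the true $p$. Put
$$S=s(v)+b(\eta)+E\min(1,\zeta/p).$$
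We may assume that $S<1$. Constant functions $u$ show that $\sqrt v\le S$ and $\eta\le S$. With $\tau_*=\max(\tau_1,\tau_2,\zeta)$ and $z=\zeta/\max(p,\tau_*)$, Lemma 6.2 gives
$$\mu(p<\tau_*)\le S,\qquad\eta/\tau_*\le S,\qquad Ez\le S.\tag{11}$$

The symbol $\lesssim$ hides constants that depend only on $\alpha$. Below we use one union bound of probability $\alpha/8$, and a fixed number of applications of the Markov and Chebyshev inequalities. Their constants can be chosen so that all conclusions hold together with probability at least $1-\alpha$. In particular, $N/n\lesssim\eta$ and $\mu_np\lesssim Ep$.

*The margin.* Let $W=N/n+\mu_n\min(1,\tau_1/p)$, so that $EW\le2S$. Evaluating the expression in Step 2 at $\tau_1$ gives
$$m(\tilde q)\le W+(2vW/\tau_1)^{1/2}\lesssim S.\tag{12}$$

*The plausible candidates.* Let $q$ be plausible and represent $p'\in\mathcal P$. The function $f_\tau$ is nondecreasing in $\tau$ and $1$-Lipschitz in each argument. Also $(\tilde q_i-q_i)k_i=f_\tau(\tilde q_i,q_i)$. Hence
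$$(p_i-q_i)k_i\ge f_\tau(p_i,p'(\mathbf w_i))-3\zeta .$$
By Bernstein's inequality and a union bound, except with probability $\alpha/8$,
$$n^{-1}\sum_{\text{clean}}(\delta_i-p_i)k_i\ge-(2v'\mu_np)^{1/2}-v'/3$$
for all $q\in\mathcal Q$ and all $\tau$ in the grid. Every summand in (1) is at least $-1$. Therefore (1) implies
$$\mu_nf_\tau(p,p')\le2\varepsilon\tau+2N/n+4\zeta+3v'+(2v'\mu_np)^{1/2}+(2v'\bar q)^{1/2}.\tag{13}$$

Let $L_n=\mu_n|p-p'|$. Then $\bar q\le N/n+\zeta+\mu_np+L_n$. At $\tau=1$, inequality (13) gives $L_n\lesssim\varepsilon+\rho+(v'L_n)^{1/2}$, so $L_n\lesssim\varepsilon+\rho$. It follows that $(v'\bar q)^{1/2}\lesssim\rho$, and (13) becomes
$$\mu_nf_\tau(p,p')\le2\varepsilon\tau+C(\eta+\rho).$$

Apply Lemma 6.3 to the functions $f_\tau(p,p')$, with $p'\in\mathcal P$ and $\tau$ in the grid. Here $J\le ne^D$ and the covering error is $\zeta$. We obtain
$$Ef_\tau(p,p')\le6\varepsilon\tau+C(\eta+\rho).$$
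Rounding $\tau$ upward extends this to all $\tau\in(0,1]$, because $1/n\le\rho$. Thus, for every plausible $q$,
$$E(1-p'/p)_+\le\omega_*:=\omega(6\varepsilon,C\eta+C\rho).$$

Put $h_{p'}=(p-p')_+/\max(p,\tau_*)$, so that $0\le h_{p'}\le(1-p'/p)_+$. Apply Lemma 6.3 to these functions, with $J\le e^D$ and covering error $z$. By (11), for every plausible $q$,
$$\mu_nh_{p'}\lesssim\omega_*+S.\tag{14}$$

*Rejection of distant points.* Fix $R\in(0,1)$, and choose $a_+$ with $\Lambda_P(a_+)=-R$. Take $\tau=\max\{\tau(\tilde q),\tau_*\}$. We bound $T^+(a;q,\tilde q,\tau)$ for all $a\ge a_+$ and all plausible $q$.

A replaced unit has $X_i\le3/\tau_*$, so by (11) these units contribute $\lesssim S$. The clean units with $\tilde q_i<\tau$ contribute at most $m(\tilde q)+\mu_n(p<\tau_*)\lesssim S$. For the remaining units, (10) gives
$$X_i\le\frac{\delta_i\phi_{a_+}^+(y_i)}{\tilde q_i}+2z(\mathbf w_i)+h_{p'}(\mathbf w_i).$$

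The first terms on the right do not depend on $q$ or $a$. Given $\mathcal G$, their sum divided by $n$ has mean at most $\mu_n\varrho$, where $\varrho=E\{\phi_{a_+}^+(y)\mid\mathbf w\}$. Its conditional variance is at most
$$n^{-2}\sum_{i:\tilde q_i\ge\tau}1/\tilde q_i\le m(\tilde q)^2 .$$
Also $\mu_n\varrho$ has mean $(1-R)/2$ and variance at most $1/n\le S^2$. Using Chebyshev's inequality, (11), (12) and (14), we get
$$T^+(a;q,\tilde q,\tau)\le\frac{1-R}2+C(S+\omega_*),$$
where $C$ does not depend on $R$.

By (12), this contradicts (2) when $R=\varepsilon+C'(S+\omega_*)$ and $C'$ is large enough. If this $R$ is at least $1$, there is nothing to prove. The same argument with $T^-$ excludes every $a$ with $\Lambda_P(a)>R$. $\square$

### 6.4 Proofs for the particular models

Rescaling $u$ shows that $s(Cv)\le\sqrt C\,s(v)$ and $b(C\eta)\le Cb(\eta)$ for $C\ge1$. The choice $u=\min(1,\zeta/p)$ shows that $E\min(1,\zeta/p)\le s(\zeta)$.

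*Proof of Corollaries 4.1 and 4.2* If $p$ is known, then $D=\zeta=0$ and $\omega\equiv0$. This gives Corollary 4.1. If $p\equiv A$, then $s(v)=\min\{1,(v/A)^{1/2}\}$ and $b(\eta)=\min(1,\eta/A)$. This gives Corollary 4.2(a).

For (b), let $q=A-\min(A/2,\varepsilon/8)$. Then $(A-q)/(1-q)\le\varepsilon/4$, so $\omega(\varepsilon/4,0)\ge\min\{1/2,\varepsilon/(8A)\}$.

For (c), take $\zeta=1/n$ and $D=\log(n+1)$. We may assume that $\varepsilon\le A$ and $\log n\le nA$, since the radius is at most one. Then $\rho\lesssim(A\log n/n)^{1/2}$, and the claim follows from (4). $\square$

*Proof of Corollary 4.3* Round the values $F_{\mathrm L}(\mathbf v_i^{\mathrm T}\boldsymbol\lambda)$ upward to multiples of $1/n$. The result is determined by which of $n(n-1)$ affine functions of $\boldsymbol\lambda$ are positive. By Sauer's lemma for half-spaces, C2 holds with $\zeta=1/n$ and $D=2(d+2)\log n$.

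Let $\boldsymbol\lambda_0$ be the true parameter, and let $q$ have parameter $\boldsymbol\lambda_0+r\mathbf e$, with $r\ge0$ and $\|\mathbf e\|=1$. The difference $|p-q|$ is nondecreasing in $r$. By the mean value theorem,
$$E|p-q|\ge\min(r,1)\,E\big[|\mathbf v^{\mathrm T}\mathbf e|\,F_{\mathrm L}'(|\mathbf v^{\mathrm T}\boldsymbol\lambda_0|+\|\mathbf v\|)\big]\ge c\min(r,1).$$
Here $c>0$ because the expectation is continuous and positive on the unit sphere.

Since $\log F_{\mathrm L}$ is $1$-Lipschitz, $E(1-q/p)_+\le\min(1,rE\|\mathbf v\|)$. Hence $\omega(\varepsilon,\eta)\le C(\varepsilon+\eta)$. Finally, $\rho\le C(\log n/n)^{1/2}\le Cs(\log n/n)$, and Theorem 4.1 gives both claims. $\square$

In the last two proofs, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth nonincreasing function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

*Proof of Theorem 4.2* We first show that, for some $\kappa\in(0,1/2]$,
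$$q_\tau=p\{1-\kappa\chi(p/\tau)\}\in\mathcal P\qquad\text{for all }\tau\in(0,1/4].$$
It suffices to bound the derivatives of $p\chi(p/\tau)$ uniformly in $\tau$.

If $p$ is logistic, each derivative of $p$ is bounded in absolute value by a multiple of $p$. Since $p/\tau\le2$ on the support of $\chi(p/\tau)$, the chain rule gives the bound.

If $k=2$, let $h(x)=x\chi(x/\tau)$. Then $|h'|\le C$ and $|h''(x)|\le CI(x\le2\tau)/\tau$. Glaeser's (1963) inequality states that $(\partial_jp)^2\le2L'p$. It follows by minimizing over $r$ in $0\le p+r\,\partial_jp+L'r^2/2$. Therefore
$$\partial_i\partial_jh(p)=h''(p)\,\partial_ip\,\partial_jp+h'(p)\,\partial_i\partial_jp$$
is uniformly bounded, and so are the first derivatives.

Now let $\varepsilon>0$, and take the largest $\tau\in(0,1/4]$ with $E\{p\chi(p/\tau)\}\le\varepsilon/2$. Where $q_\tau\ne p$ we have $q_\tau\le1/2$, so $E\{(p-q_\tau)/(1-q_\tau)\}\le\varepsilon$. Hence $\omega(\varepsilon,0)\ge\kappa J$, where $J=E\{\chi(p/\tau)I(p>0)\}$.

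Splitting $Eu$ according to whether $p\le\tau$ gives $b(\varepsilon)\le b(0)+J+\varepsilon/\tau$. Either $\tau=1/4$, or $\varepsilon/2=E\{p\chi(p/\tau)\}\le2\tau J$. In both cases,
$$b(\varepsilon)\le b(0)+4\varepsilon+5\,\omega(\varepsilon,0)/\kappa .$$
This inequality is trivial for $\varepsilon=0$. Apply it at $\varepsilon/4$ and use Theorem 4.1(a). $\square$

*Proof of Theorem 4.3* Put $\bar\nu=\max(\nu,2)$ and $\gamma=1-2/(d+\bar\nu)$. Let $U_h$ be the ball of radius $h$ at the origin.

If $E(pu)\le\eta$, then $Eu\le C(h^d+\eta h^{-2})$ for every $h\le1$. Indicators of balls give the matching lower bound. So $b(\eta)$ is of order $\eta^{d/(d+2)}$ for $\eta\le1$.

*Lower bound on $\omega$.* For $h\le1/2$, let
$$q=p\{1-\kappa h^{\bar\nu-2}\chi(\|\mathbf w\|/h)\}.$$
The difference $p-q$ equals $\kappa\kappa_0h^{\bar\nu}$ times a fixed smooth compactly supported function of $\mathbf w/h$. Thus $q\in\mathcal P$ for a small $\kappa$ that does not depend on $h$. Moreover,
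$$E\frac{p-q}{1-q}\le Ch^{\bar\nu+d},\qquad E\Big(1-\frac qp\Big)_+\ge ch^{\bar\nu+d-2}.$$
Taking $h$ to be a small multiple of $\varepsilon^{1/(\bar\nu+d)}$ gives $\omega(\varepsilon/4,0)\ge c\varepsilon^\gamma$. The lower bound now follows from Theorem 4.1(a).

*Upper bound on $\omega$.* We show that $\omega(\varepsilon,\eta)\le Cx^\gamma$, where $x=\varepsilon+\eta$. We may assume that $0<x\le1$. For $\nu\le2$, the claim follows from (4).

Let $\nu>2$ and $h=x^{1/(\nu+d)}$, and let $q\in\mathcal P$ satisfy $E|p-q|\le x$. Let $T=\sum_{|j|<\nu}c_j\mathbf w^j$ be the Taylor polynomial of $p-q$ at the origin. The remainder is at most $C\|\mathbf w\|^\nu$, so $\int_{U_h}|T|\le Ch^{\nu+d}$. Rescaling and the equivalence of norms on polynomials give $|c_j|\le Ch^{\nu-|j|}$.

The constant term of $T$ is $-q(\mathbf 0)\le0$. Hence $p-q\le Ch^{\nu-1}\|\mathbf w\|$ on $U_h$. Since $d\ge2$,
$$E\Big(1-\frac qp\Big)_+\le Ch^{\nu-1}\int_{U_h}\frac{d\mathbf w}{\|\mathbf w\|}+\frac{Cx}{h^2}\le Ch^{\nu+d-2}=Cx^\gamma .$$

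*The entropy terms.* A Hölder ball of order $\nu$ on a cube has uniform metric entropy $O(\zeta^{-d/\nu})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). So C2 holds with $\zeta=n^{-\nu/(2\nu+d)}$ and $v'\le C\zeta^2$, and then $\rho\le C\zeta$.

For $0<h\le1$, we have $E\{I(\mathbf w\notin U_h)/p\}\le C\{1+\log(1/h)\}$. Splitting at $h=\zeta$, and using the Cauchy–Schwarz inequality for $s(v)$, gives
$$s(v)+E\min(1,\zeta/p)\le C\zeta\{1+\log(1/\zeta)\}\le C\zeta^\gamma .$$
Theorem 4.1(b) now bounds the radius by $C\{(\varepsilon+\zeta)^\gamma+\eta^{d/(d+2)}\}$. This is the stated order when $\varepsilon\ge\zeta$. $\square$

## References

Bianco A, Boente G, González-Manteiga W, Pérez-González A (2011) Asymptotic behavior of robust estimators in partially linear models with missing responses: the effect of estimating the missing probability on the simplified marginal estimators. Test 20:524–548

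Birgé L (1983) Approximation dans les espaces métriques et théorie de l'estimation. Z Wahrscheinlichkeitstheor Verw Geb 65:181–237

Cai T, Low M (2004) An adaptation theory for nonparametric confidence intervals. Ann Stat 32:1805–1840

Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46:1932–1960

Donoho D, Liu R (1988) The "automatic" robustness of minimum distance functionals. Ann Stat 16:552–586

Glaeser G (1963) Racine carrée d'une fonction différentiable. Ann Inst Fourier 13:203–210

Hahn J (1998) On the role of the propensity score in efficient semiparametric estimation of average treatment effects. Econometrica 66:315–331

Hirano K, Imbens G, Ridder G (2003) Efficient estimation of average treatment effects using the estimated propensity score. Econometrica 71:1161–1189

Horowitz J, Manski C (1995) Identification and robustness with contaminated and corrupted data. Econometrica 63:281–302

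Huber P (1964) Robust estimation of a location parameter. Ann Math Stat 35:73–101

Huber P (1968) Robust confidence limits. Z Wahrscheinlichkeitstheor Verw Geb 10:269–278

Khan S, Tamer E (2010) Irregular identification, support conditions, and inverse weight estimation. Econometrica 78:2021–2042

Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: localization through offset Rademacher complexity. In: Proceedings of the 28th Conference on Learning Theory

Luo Y, Gao C (2024) Adaptive robust confidence intervals. arXiv:2410.22647

Ma C, Zhu B, Jiao J, Wainwright M (2022) Minimax off-policy evaluation for multi-armed bandits. IEEE Trans Inf Theory 68:5314–5339

Ma T, Verchand K, Berrett T, Wang T, Samworth R (2024) Estimation beyond missing (completely) at random. arXiv:2410.10704

Ma T, Verchand K, Gao C, Samworth R (2026) Adaptive confidence intervals with missing data. arXiv:2609.28336

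Namkoong H (2026) Local sensitivity under transport restrictions. arXiv:2606.04276

Robins J, Ritov Y (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat Med 16:285–319

Robins J, Rotnitzky A, Zhao L (1994) Estimation of regression coefficients when some regressors are not always observed. J Am Stat Assoc 89:846–866

Rosenbaum P (1987) Model-based direct adjustment. J Am Stat Assoc 82:387–394

Su F, Mou W, Ding P, Wainwright M (2023) When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102

Sued M, Yohai V (2013) Robust location estimation with missing data. Can J Stat 41:111–132

Thomas P, Theocharous G, Ghavamzadeh M (2015) High-confidence off-policy evaluation. In: Proceedings of the 29th AAAI Conference on Artificial Intelligence

van der Vaart A, Wellner J (1996) Weak convergence and empirical processes. Springer, New York

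Yatracos Y (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann Stat 13:768–774
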